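# Adaptive Tubal-Sampling of Incoherent Tensors under an Unknown Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A site survey for indoor localization visits points of an $N_1\times N_2$ grid and records $K$ signal strengths at each. The survey can be short if a linear transform across the access points turns the data into $K$ matrices of rank at most $r$. We determine the worst-case cost of exact recovery when this transform is an unknown invertible matrix and the transformed slices have $\mu$-incoherent row and column spaces. Let $N=\max(N_1,N_2)$, let $\rho$ be the failure probability, and put $\Lambda=\ln(2rK/\rho)$. If $\mu\ge4$, $rK\le\min(N_1,N_2)$, $\rho\le 1/(2\mu r)$ and $\mu^2r\Lambda^2\le KN$, the optimal number of visits is
$$\Theta\big(rN\min\{K,\mu\Lambda\}+r^2K^2\big).$$
It is attained in polynomial time, with at most three passes and without estimating the transform. Adaptivity is necessary: for $K,\mu\ge2$, a nonadaptive survey must visit a $1-\rho$ fraction of the grid, even at rank one. A two-pass scheme with $O(\mu rN\Lambda+r^2K^2)$ visits also handles arbitrary tensors. With constant probability, its error from noiseless samples is within a constant factor of the best incoherent approximation of tubal-rank $r$ over all unitary transforms.

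**Index Terms.** RF fingerprint, adaptive sampling, tubal-sampling, tensor completion, unknown transform, lower bounds.

## I. Introduction

Fingerprint localization compares a user's received signal strengths with a database collected by a site survey. The main cost of the survey is the number of locations visited. Liu, Aeron, Aggarwal, Wang and Wu [1] modeled the database as a tensor of low tubal-rank [2] and observed that each visit reveals a whole tube. They proposed a two-pass adaptive survey, and their analysis gives a budget of order $Nr\log^2N$.

Their model applies the discrete Fourier transform (DFT) along the access point index. But access points are numbered arbitrarily, and renumbering them can change the tubal-rank. The same algebra works for every invertible transform [3], so later work learns the transform from data [4], [5]. This leaves the two questions behind [1] open in a more natural model. How many locations must be visited when the transform is unknown, and how much does adaptivity help?

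Earlier guarantees follow three approaches. The *known-transform approach* treats random entry sampling [6], [7] and the sampling of whole rows and columns [8], [9]. Its reconstructions use the transform explicitly.

The *generic-factor approach* treats the map as a block-term tensor with unknown mixing. Zhang et al. [10] prove identifiability from fixed sampling patterns for almost every choice of factors. Their recovery criterion is nonconvex, and the guarantee does not cover every incoherent tensor.

The *subspace approach* works with unfoldings of the tensor. The cross formulas of Caiafa and Cichocki [11] and Zhang [12] recover a tensor from some fibers and a core, provided that certain submatrices have the right rank. Sampling guarantees in this line [13], [14], [15] assume that the span of all components in a mode is incoherent. That assumption can fail when every transformed slice is incoherent. We know of no earlier result that determines the worst-case budget under slice-wise incoherence with an unknown transform.

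### A. Summary of Contributions

- **The optimal budget.** Under the four conditions in the abstract, we determine the budget up to an absolute constant (Theorem 1).
- **Adaptivity is necessary.** For fixed $r,\rho$ and $K,\mu\ge2$, an $N\times N$ grid needs $\Theta(N^2)$ nonadaptive visits but only $\Theta(N)$ adaptive ones (Theorems 2–4). With a known transform, $O(N)$ nonadaptive visits suffice.
- **A cost that parameter counting misses.** The model has at most $2rNK+K^2$ parameters, which suggests $2rN+K$ visits. We show that $\Omega(r^2K^2)$ visits are necessary when $rK\le\min(N_1,N_2)$ and $\mu\ge2$. Reading individual entries does not help: $\Omega(r^2K^3)$ entries are necessary (Theorem 4).
- **Stability.** The two-pass scheme tolerates model error and Gaussian noise, with no assumption on the singular values of the slices (Theorem 3). For unitary transforms and a stated range of parameters, its noise rate is minimax optimal (Corollary 1).

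Our reconstruction formula is a weighted version of the cross formulas [11], [12], and our index selection is due to Dolbeault and Chkifa [16], building on [17]. The new ingredients are the survey design and its analysis under slice-wise incoherence, together with the lower-bound constructions. All lower bounds are worst-case statements and are consistent with the generic results of [10]. The paper contains no experiments.

Section II gives the model and the main theorem. Section III treats nonadaptive sampling. Sections IV and V describe and analyze the adaptive scheme, and Section VI gives the lower bounds. Section VII concludes, and the longer proofs are in the Appendix.

## II. System Model and Problem Statement

A tensor $\mathcal T\in\mathbb R^{N_1\times N_2\times K}$ has frontal slices $T_1,\dots,T_K$ and tubes $\mathcal T(i,j,:)$. Here $K$ is the $N_3$ of [1]. For $w\in\mathbb C^K$ write
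$$T(w)=\sum_{l}w_lT_l .$$
For matrices $P,Q$, the tensor $P\mathcal TQ$ has slices $PT_lQ$. Put $N=\max(N_1,N_2)$, $n=\min(N_1,N_2)$ and $[a]=\{1,\dots,a\}$. The identity matrix is $\mathrm{Id}$. The letters $C,c$ denote positive absolute constants.

### A. System Model

The *leverage* of a subspace is the largest diagonal entry of its orthogonal projector. Throughout, $\mu\ge1$.

**Definition 1.** An $N_1\times N_2$ matrix is *$(r,\mu)$-incoherent* if its rank is at most $r$, its column space has leverage at most $\mu r/N_1$, and its row space has leverage at most $\mu r/N_2$.

**Definition 2.** The class $\mathbb T(r,\mu)$ consists of the real tensors $\mathcal T$ for which some invertible $\Phi\in\mathbb C^{K\times K}$, with rows $\phi_1,\dots,\phi_K$, makes every *transformed slice* $A_k=T(\phi_k)$ an $(r,\mu)$-incoherent matrix. The subclass $\mathbb T_\kappa(r,\mu)$ requires $\Phi$ to have condition number at most $\kappa$. The subclass $\mathbb T_{\rm o}(r,\mu)$ requires $\Phi$ to be real orthogonal.

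A tensor of tubal-rank $r$ satisfying both incoherence conditions of [1] belongs to $\mathbb T_1(r,\mu)$. It remains there after any renumbering of the access points.

### B. Problem Statement

A visit to $(i,j)$ returns $\mathcal T(i,j,:)$ plus independent $N(0,\sigma^2)$ noise in each coordinate. Repeated visits receive fresh noise. A *scheme* with budget $M$ makes at most $M$ visits and outputs an estimate $\hat{\mathcal T}$. It may be randomized, and it knows $r$ and $\mu$ but not $\Phi$. A *pass* is a batch of visits chosen before any of them is observed. A scheme with one pass is *nonadaptive*. Running times refer to exact arithmetic with singular value decompositions.

For $\sigma=0$, let $M^*$ be the least budget with which some scheme recovers each $\mathcal T\in\mathbb T(r,\mu)$ exactly with probability at least $1-\rho$. Put $\Lambda=\ln(2rK/\rho)$.

**Theorem 1.** *Suppose that $\mu\ge4$, $rK\le n$, $\rho\le1/(2\mu r)$ and $\mu^2r\Lambda^2\le KN$. Then*
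$$c\,\big(rN\min\{K,\mu\Lambda\}+r^2K^2\big)\le M^*\le C\,\big(rN\min\{K,\mu\Lambda\}+r^2K^2\big).$$
*The upper bound is attained in polynomial time, with at most two passes if $K\ge\mu\Lambda$ and three otherwise. The lower bound holds already on $\mathbb T_{\rm o}(r,\mu)$, with any number of passes and unlimited computation.*

When $K\ge\mu\Lambda$, the last hypothesis follows from $rK\le n$.

## III. Nonadaptive Tubal-Sampling

If $\Phi$ is known, one pass suffices. Read random sets $I$ and $J$ of $O(\mu r\Lambda)$ rows and columns. With probability at least $1-\rho$, every transformed slice satisfies $A_k=A_k(:,J)A_k(I,J)^\dagger A_k(I,:)$; see [8] or Lemma 2 below. The next theorem shows that nothing of this kind is possible when $\Phi$ is unknown.

**Theorem 2.** *Let $K\ge2$, $r\ge1$ and $\mu\ge2$. For every nonadaptive scheme that reads at most $m$ individual entries, some $\mathcal T\in\mathbb T_{\rm o}(r,\mu)$ is recovered with probability at most $m/(N_1N_2K)$. In particular, a nonadaptive survey with success probability $1-\rho$ needs $(1-\rho)N_1N_2$ visits.*

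*Proof.* Some entry $(i,j,l)$ is read with probability at most $m/(N_1N_2K)$. Choose $l'\ne l$, put $\eta=1/8$, and for $\tau\in[0,1]$ define
$$T_{l'}=\mathbf 1\mathbf 1^\top+\eta^2e_ie_j^\top,\qquad T_l=\eta\,(e_i\mathbf 1^\top+\mathbf 1e_j^\top)+\tau\eta^2e_ie_j^\top .$$
All other slices are zero. Each root $\lambda_\pm$ of $\lambda^2=1+\tau\lambda$ satisfies
$$T_{l'}+\lambda T_l=(\mathbf 1+\lambda\eta e_i)(\mathbf 1+\lambda\eta e_j)^\top .$$
Since $|\lambda\eta|\le1/4$, this matrix is $(1,2)$-incoherent. Since $\lambda_+\lambda_-=-1$, the vectors $(1,\lambda_+)$ and $(1,\lambda_-)$ are orthogonal. Hence $\mathcal T\in\mathbb T_{\rm o}(r,\mu)$ for every $\tau$.

Only the entry $(i,j,l)$ depends on $\tau$. Draw $\tau$ uniformly. If that entry is not read, the output is independent of $\tau$ and is correct with probability zero. Averaging over $\tau$ proves the claim. ∎

In this example row $i$ and column $j$ are easy to detect, but the entry at their intersection cannot be inferred. An adaptive scheme can first find the exceptional rows and columns and then visit their intersections.

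## IV. Proposed Adaptive Sampling Approach

Put $d=rK$. The scheme rests on three observations.

- The columns of all slices of a tensor in $\mathbb T(r,\mu)$ span a space of dimension at most $d$, which does not depend on $\Phi$. The same holds for the rows.
- A random set of $O(\mu r\Lambda)$ grid columns reveals this space, because it reveals the column space of every transformed slice at once.
- The two spaces may be very coherent. Once they are known, however, a suitable $O(d)\times O(d)$ subgrid determines the tensor.

### A. Tensor Completion with Two Passes

**Algorithm 1** (inputs $r,s,m$).

1. *First pass.* Draw independent uniform sets $I\subset[N_1]$ and $J\subset[N_2]$ of size $s$. Visit all points in the rows $I$ and the columns $J$. Call the observed slices $Y_l$.
2. Let $B_1\in\mathbb R^{N_1\times d}$ contain the top $d$ left singular vectors of $[Y_1(:,J),\dots,Y_K(:,J)]$. Obtain $B_2\in\mathbb R^{N_2\times d}$ in the same way from $[Y_1(I,:)^\top,\dots,Y_K(I,:)^\top]$.
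3. Independently for $a=1,2$, compute $(S_a,R_a)=\mathrm{Select}(B_a,m)$. Let $i_1,\dots,i_m$ and $j_1,\dots,j_m$ be the selected indices.
4. *Second pass.* Visit the $m^2$ points $(i_t,j_{t'})$ and store the results in $\mathcal C\in\mathbb R^{m\times m\times K}$.
5. Output $\hat{\mathcal T}=R_1\,\mathcal C\,R_2^\top$.

The budget is $s(N_1+N_2)+m^2$.

### B. Selecting the Second Pass

The following routine is Algorithm 4.1 of [16] with particular constants.

**Select$(B,m)$.** The matrix $B\in\mathbb R^{N'\times d}$ has orthonormal columns, and its rows are $b_i^\top$. Start with $F=2d\,\mathrm{Id}$. For $t=1,\dots,m$:

1. Put $Z=(F-\mathrm{Id})^{-1}$, $\Delta=\operatorname{tr}Z-\frac12$ and $h_i=b_i^\top Z^2b_i/\Delta-b_i^\top Zb_i$.
2. Among the indices with $h_i\ge1/(4N')$, draw $i_t$ with probability proportional to $h_i$.
3. Put $w_t=2/(mh_{i_t})$ and replace $F$ by $F-\mathrm{Id}+b_{i_t}b_{i_t}^\top/h_{i_t}$.

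Let $S$ have rows $e_{i_t}^\top$ and let $W=\operatorname{diag}(w_t)$. Return $S$ and the least-squares map
$$R=B\,(B^\top S^\top WSB)^{-1}B^\top S^\top W .$$

**Lemma 1.** *If $m\ge4d$, the routine is well defined, $RSB=B$, and $\|R\|_F^2\le8dN'/m$. For every fixed $x$, $\mathbb E\|RSx\|^2\le8\|x\|^2$.*

Appendix A gives a proof for completeness.

## V. Performance Bounds

Let $\mathcal T$ be arbitrary. Fix a comparison tensor $\mathcal L\in\mathbb T_\kappa(r,\mu)$ and a transform witnessing its membership. Write its transformed slices as compact singular value decompositions $A_k=U_k\Sigma_kV_k^*$.

**STEP 1.** We first show that the random lines are informative for all slices simultaneously. Let $\Gamma$ be the event that, for every $k$,
$$U_k(I,:)^*U_k(I,:)\succeq\frac{|I|}{2N_1}\mathrm{Id},\qquad V_k(J,:)^*V_k(J,:)\succeq\frac{|J|}{2N_2}\mathrm{Id}.$$

**Lemma 2.** *Let $s\ge8\mu r\Lambda$, and let $I,J$ be uniform sets of sizes $\min(s,N_1)$ and $\min(s,N_2)$. Then $\Pr(\Gamma)\ge1-\rho$.*

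*Proof.* We use the matrix Chernoff bound without replacement [18, Theorem 2.2]. Sample $s$ members of a finite family of positive semidefinite $r'\times r'$ matrices of norm at most $b$. Let $\nu$ be the least eigenvalue of the expected sum. Then the least eigenvalue of the sum is at most $\nu/2$ with probability at most $r'e^{-\nu/(8b)}$.

Apply this to the outer products of the rows of $V_k$, with $b=\mu r/N_2$ and $\nu=s/N_2$. Treat $U_k$ in the same way. If all indices are sampled, the inequality is immediate. A union bound gives failure probability at most $2rKe^{-s/(8\mu r)}\le\rho$. ∎

**STEP 2.** Next we bound the error in the estimated subspaces. Put $P_a=B_aB_a^\top$.

**Lemma 3.** *Suppose that $rK\le n$ and $r\le s\le n$. Then*
$$\mathbb E\Big[\big(\|(\mathrm{Id}-P_1)\mathcal L\|_F^2+\|\mathcal L(\mathrm{Id}-P_2)\|_F^2\big)\mathbf 1_\Gamma\Big]\le32\kappa^2\|\mathcal T-\mathcal L\|_F^2+192\kappa^2\sigma^2N_1N_2K\Big(\frac rs+\frac{rK}n\Big).$$

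The proof is in Appendix B.

**STEP 3.** Finally we include the second pass.

**Theorem 3.** *Suppose that $rK\le n$, $8\mu r\Lambda\le s\le n$ and $m\ge4rK$. For every $\mathcal T$ and every fixed $\mathcal L\in\mathbb T_\kappa(r,\mu)$, there is an event $\Gamma$ of probability at least $1-\rho$ such that Algorithm 1 satisfies*
$$\mathbb E\big[\|\hat{\mathcal T}-\mathcal T\|_F^2\,\mathbf 1_\Gamma\big]\le C\kappa^2\|\mathcal T-\mathcal L\|_F^2+C\kappa^2\sigma^2N_1N_2K\Big(\frac rs+\frac{rK}{n}+\frac{r^2K^2}{m^2}\Big).$$
*In particular, if $\sigma=0$ and $\mathcal T\in\mathbb T(r,\mu)$, recovery is exact with probability at least $1-\rho$, whatever the condition number of the transform.*

*Proof.* Condition on the first pass. Put $\Pi_a=R_aS_a$ and $\mathcal D=\mathcal T-P_1\mathcal TP_2$. Let $\mathcal N$ be the noise in the second pass. Since $\Pi_aP_a=P_a$,
$$\hat{\mathcal T}-\mathcal T=\Pi_1\mathcal D\Pi_2^\top+R_1\mathcal NR_2^\top-\mathcal D .$$
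The first two terms lie in the range of the orthogonal projection $\mathcal X\mapsto P_1\mathcal XP_2$, so they are orthogonal to $\mathcal D$. The noise is centered and independent of the selections.

Apply Lemma 1 first to columns and then to rows. The independence of the two selections gives $\mathbb E\|\Pi_1\mathcal D\Pi_2^\top\|_F^2\le64\|\mathcal D\|_F^2$. Given the selections, the noise term has expected squared norm $\sigma^2K\|R_1\|_F^2\|R_2\|_F^2$. Therefore
$$\mathbb E\big[\|\hat{\mathcal T}-\mathcal T\|_F^2\mid\text{first pass}\big]\le65\|\mathcal D\|_F^2+64\sigma^2N_1N_2K\,d^2/m^2 .$$
By optimality of the orthogonal projection,
$$\|\mathcal D\|_F^2\le\|\mathcal T-P_1\mathcal LP_2\|_F^2\le2\|\mathcal T-\mathcal L\|_F^2+2\|(\mathrm{Id}-P_1)\mathcal L\|_F^2+2\|\mathcal L(\mathrm{Id}-P_2)\|_F^2 .$$
Lemmas 2 and 3 now give the bound. For exact recovery take $\mathcal L=\mathcal T$, so that the right side is zero. ∎

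For $\sigma=0$, Markov's inequality gives, with probability at least $0.9-\rho$,
$$\|\hat{\mathcal T}-\mathcal T\|_F\le C\min_{\mathcal L\in\mathbb T_1(r,\mu)}\|\mathcal T-\mathcal L\|_F .$$
The minimum includes the choice of unitary transform. The estimate has multilinear rank at most $(rK,rK,K)$ and need not itself have tubal-rank $r$.

When there are few access points, a third pass shortens the survey.

**Lemma 4.** *If $rK\le n$ and $\sigma=0$, a polynomial-time three-pass scheme recovers each $\mathcal T\in\mathbb T(r,\mu)$ with probability at least $1-\rho$, using at most $2rKN+\lceil8\mu r\Lambda\rceil^2$ visits.*

*Proof.* Draw $I,J$ as in Lemma 2 with $s=\lceil8\mu r\Lambda\rceil$, and visit only $I\times J$. On $\Gamma$, each $A_k(I,J)$ has the rank of $A_k$.

Choose $I'\subset I$ indexing a basis of the rows of $[T_1(I,J),\dots,T_K(I,J)]$, so that $|I'|\le rK$. Then $A_k(I',J)$ also has the rank of $A_k$. Visit the rows $I'$. The observed vectors $T_l(i,:)$ span the space of all rows of all slices, whose dimension is at most $rK$. Finally visit at most $rK$ columns on which restriction from this space is injective. These values determine every row. ∎

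## VI. Lower Bounds

The following lemma is the main construction. It exhibits many positions at which a single entry can be hidden.

**Lemma 5.** *Let $K\ge7$ and $rK\le n$. There are a tensor $\mathcal T^0$, a number $\delta\ne0$ and a set $\mathcal H$ of at least $c\,r^2K^3$ entries with this property: adding $\delta$ to any one entry of $\mathcal T^0$ in $\mathcal H$ gives a member of $\mathbb T_{\rm o}(r,2)$.*

The proof, in Appendix C, uses Schur complements. A constant number of slices addresses a position within a block of order $r\times r$. The other slices select one of order $K^2$ blocks and one of order $K$ slices.

The next lemma concerns the part of the budget that grows with the grid.

**Lemma 6.** *Let $rK\le n$, and let $g,h$ be positive integers with $4g\le\mu$ and $2gh+1\le K$. Suppose that $g4^h\le K$ or $4^h<1/\rho$. Then recovery on $\mathbb T_{\rm o}(r,\mu)$ with probability $1-\rho$ needs more than $Nrgh/2$ visits.*

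The proof is in Appendix D.

**Theorem 4.** *Let $rK\le n$, and consider adaptive schemes that recover every member of $\mathbb T_{\rm o}(r,\mu)$ from noiseless samples with probability at least $1-\rho$.*

*(a) If $\mu\ge2$ and $\rho\le1/2$, a scheme reading individual entries needs at least $c(rKN+r^2K^3)$ entries. Hence a survey needs at least $c(rN+r^2K^2)$ visits.*

*(b) If $\mu\ge4$ and $\rho\le1/8$, a survey needs at least $c\,rN\min\{K,\ \mu\ln((1+K/\mu)/\rho)\}$ visits.*

The proof is in Appendix E. We can now assemble the main result.

*Proof of Theorem 1.* Suppose first that $K\ge\mu\Lambda$, and put $s=\lceil8\mu r\Lambda\rceil$. If $s\le n$, use Theorem 3 with $m=4rK$. Otherwise visit the whole grid, at cost $N_1N_2\le sN$. If $K<\mu\Lambda$, use Lemma 4 and the hypothesis $\mu^2r^2\Lambda^2\le rKN$.

For the lower bound, the hypothesis on $\rho$ gives $\rho\le1/8$ and
$$\frac{2rK}{\rho}\le\frac{K}{\mu\rho^2}\le\Big(\frac{1+K/\mu}{\rho}\Big)^2 .$$
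Combine the two parts of Theorem 4. ∎

**Remark 1.** On an $N\times N$ grid with $r\le N\le rK$, apply Theorem 4(a) to $\lfloor N/r\rfloor$ slices and set the others to zero. Then $\Omega(N^2)$ visits are necessary. For $K=N$ and $r=1$, the model has $O(N^2)$ parameters, yet an adaptive scheme must read $\Omega(N^3)$ entries.

**Remark 2.** Unlike the adaptive scheme of [1], ours assumes row incoherence. Some condition on the rows is needed even for a known transform. If the transformed slices are supported on disjoint sets of $r$ columns, all $rKN_1$ tubes in those columns must be read. The proof in [1] controls such examples through its parameter $\xi_0$.

We close with the effect of noise.

**Corollary 1.** *Suppose that $\mu\ge2$, $rK^2\le N$ and $C\mu rN\ln(2rK)\le M\le N_1N_2/K$. On $\mathbb T_1(r,\mu)$, Algorithm 1 with budget $M$ achieves*
$$\frac{\|\hat{\mathcal T}-\mathcal T\|_F^2}{N_1N_2K}\le C\sigma^2\frac{rN}{M}$$
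*with probability at least $0.9$. For every scheme with budget $M$, even one given the transform, some member of the class makes this error at least $c\sigma^2rN/M$ with probability at least $0.8$.*

The proof is in Appendix F.

## VII. Conclusions

We have determined the worst-case survey budget for slice-wise incoherent tensors under an unknown transform, in the parameter range of Theorem 1. Compared with the one-pass survey for a known transform, an extra pass and $O(r^2K^2)$ extra visits suffice. Neither the adaptivity nor the quadratic term can be avoided.

Two gaps remain. For larger failure probabilities $\rho\le1/8$, the logarithms in our upper and lower bounds can differ. The noise rate is proved optimal only in the range of Corollary 1.

## Appendix

### A. Proof of Lemma 1

We maintain $F\succ0$ and $\operatorname{tr}F^{-1}=1/2$, which hold initially. The eigenvalues $f_a$ of $F$ are then at least 2. Hence $Z\succ0$ and
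$$\Delta=\sum_a\frac1{f_a(f_a-1)}>0 .$$
By Cauchy–Schwarz,
$$\Delta^2\le\sum_a\frac1{f_a}\sum_a\frac1{f_a(f_a-1)^2}=\frac12(\operatorname{tr}Z^2-\Delta).$$
It follows that
$$\sum_ih_i=\frac{\operatorname{tr}Z^2}{\Delta}-\operatorname{tr}Z\ge(1+2\Delta)-\Big(\Delta+\frac12\Big)\ge\frac12 .$$
The eligible indices therefore have total $h$-weight at least $1/4$. The updated $F$ is positive definite. By the Sherman–Morrison formula, the trace of its inverse is
$$\operatorname{tr}Z-\frac{b_{i_t}^\top Z^2b_{i_t}}{h_{i_t}+b_{i_t}^\top Zb_{i_t}}=\operatorname{tr}Z-\Delta=\frac12 .$$

After $m$ steps, $F\succ0$ gives $\sum_tb_{i_t}b_{i_t}^\top/h_{i_t}\succeq(m-2d)\mathrm{Id}\succeq\frac m2\mathrm{Id}$. Thus $B^\top S^\top WSB\succeq\mathrm{Id}$, so $R$ is defined and $RSB=B$.

Write $Ry=Bv$. The vector $W^{1/2}SBv$ is an orthogonal projection of $W^{1/2}y$, so
$$\|Ry\|^2=\|v\|^2\le\|W^{1/2}SBv\|^2\le\sum_tw_ty_t^2 .$$
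Each $w_t$ is at most $8N'/m$, and $R$ has rank $d$. This proves the Frobenius bound. Conditionally on the earlier draws, $w_tx_{i_t}^2$ has expectation at most $8\|x\|^2/m$. Summing over $t$ proves the last claim. ∎

### B. Proof of Lemma 3

Put $Q=\mathrm{Id}-P_1$. Each $QA_k$ has the form $X_kV_k^*$. On $\Gamma$ this gives
$$\|QA_k\|_F^2\le\frac{2N_2}s\|QA_k(:,J)\|_F^2 .$$
Sum over $k$ and use the extreme singular values of $\Phi$ to obtain
$$\|Q\mathcal L\|_F^2\le\frac{2\kappa^2N_2}{s}\|QX\|_F^2,\qquad X=[L_1(:,J),\dots,L_K(:,J)].\tag{1}$$

The matrix used to compute $B_1$ is $Y=X+E+G$. Here $E$ is the corresponding submatrix of $\mathcal T-\mathcal L$, and $G$ is the noise. The matrix $X$ has rank at most $d$, and $P_1Y$ is a best rank-$d$ approximation of $Y$.

Put $D=P_1Y-X$, which has rank at most $2d$. Expanding $\|Y-P_1Y\|_F^2\le\|Y-X\|_F^2$ gives the standard inequality
$$\|D\|_F^2\le2\langle D,E+G\rangle\le2\|D\|_F\big(\|E\|_F+\sqrt{2d}\,\|G\|\big).$$
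Since $QX=-QD$,
$$\|QX\|_F^2\le8\|E\|_F^2+16d\|G\|^2 .$$

We have $\mathbb E\|E\|_F^2=(s/N_2)\|\mathcal T-\mathcal L\|_F^2$. The spectral norm of an $a\times b$ standard Gaussian matrix has mean at most $\sqrt a+\sqrt b$ [19], and variance at most 1 by the Gaussian Poincaré inequality. Hence $\mathbb E\|G\|^2\le3\sigma^2(N_1+sK)$. Substituting in (1) yields
$$\mathbb E\big[\|Q\mathcal L\|_F^2\mathbf 1_\Gamma\big]\le16\kappa^2\|\mathcal T-\mathcal L\|_F^2+96\kappa^2\sigma^2N_1N_2K\Big(\frac rs+\frac{rK}{N_1}\Big).$$
Add the transposed bound for $P_2$. ∎

### C. Proof of Lemma 5

The remaining proofs use one auxiliary object. For $r'\le N'$, an $N'\times r'$ *group matrix* has as its columns the normalized indicators of a partition of $[N']$ into $r'$ nearly equal groups. Its column space has leverage strictly below $2r'/N'$. Every sufficiently small perturbation has full column rank and satisfies the same bound.

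**The case $r\le3$.** Put $q=\lfloor K/3\rfloor$. Let $\mathcal T^0$ have the $2q$ slices
$$\mathbf 1\mathbf 1^\top+\eta e_u\mathbf 1^\top\quad(u\in[q]),\qquad\mathbf 1\mathbf 1^\top+\eta\mathbf 1e_v^\top\quad(v\in[q]),$$
followed by zero slices. Add $\delta=-\eta^2$ at a position $(u,v)\in[q]^2$ in one of $q$ designated zero slices.

Combine slice $u$ of the first kind, slice $v$ of the second kind and the modified slice, using the rows $(x,y,z)$ of the orthogonal matrix
$$\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}.$$
Each row satisfies $t:=x+y\ne0$ and $-zt=xy$. The combination therefore equals
$$t\Big(\mathbf 1+\frac{\eta x}te_u\Big)\Big(\mathbf 1+\frac{\eta y}te_v\Big)^\top .$$
Leave the other slices unchanged. For small $\eta$, all transformed slices are $(1,2)$-incoherent. There are $q^3\ge c\,r^2K^3$ possible entries.

**The case $r\ge4$.** Put $p=\lfloor r/2\rfloor-1$, $q=\lfloor(K-4)/3\rfloor$ and $r'=2p+2\le r$. We use $3q+4$ slices and set the others to zero.

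*Addressing a position within a block.* Let $D=\operatorname{diag}(1,\dots,p)$, let $f=e_{p+1}$, and define the symmetric matrix
$$H(t,x)=\begin{pmatrix}tD-x\,\mathrm{Id}&t\mathbf 1\\t\mathbf 1^\top&0\end{pmatrix}.$$
The matrix $H(1,0)$ is invertible because $\mathbf 1^\top D^{-1}\mathbf 1\ne0$.

For $a\in[p]$, the matrix $H(1,a)$ is also invertible. Indeed, row $a$ forces the last coordinate of a null vector to vanish. The other rows among the first $p$ then force the vector to be a multiple of $e_a$, and the last row makes it zero. Since $H(1,a)e_a=f$,
$$H(1,a)^{-1}f=e_a .\tag{2}$$

*The base tensor.* Write $w\in\mathbb R^{3q+4}$ as $w=(t_1,t_2,x,y,\alpha,\beta,z)$, where $\alpha,\beta,z\in\mathbb R^q$. Put $t=t_1+t_2$ and $\bar z=\sum_lz_l$, and define
$$G(w)=\begin{pmatrix}H(t,x)&-\bar zff^\top\\0&H(t,y)\end{pmatrix}.$$
When $G(w)$ is invertible, the upper right block of its inverse is $\bar z\,H(t,x)^{-1}ff^\top H(t,y)^{-1}$. Encoding a product in this way is a standard device in algebraic complexity.

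Label $pq$ grid rows by $(u,a)\in[q]\times[p]$ and $pq$ grid columns by $(v,b)\in[q]\times[p]$. This is possible because $pq\le rK\le n$. Let $A(w)\in\mathbb R^{N_1\times r'}$ have row $(u,a)$ equal to $\alpha_ue_a^\top$. Let $B(w)\in\mathbb R^{N_2\times r'}$ have row $(v,b)$ equal to $\beta_ve_{p+1+b}^\top$. All other rows of both matrices are zero. With group matrices $U,V$ having $r'$ columns, define
$$T^0(w)=UG(w)V^\top+\eta A(w)V^\top+\eta UB(w)^\top .$$
This is linear in $w$, so it defines a tensor $\mathcal T^0$.

If $G=G(w)$ is invertible, put $Z(w)=AG^{-1}B^\top$. Then
$$T^0(w)+\eta^2Z(w)=(U+\eta AG^{-1})\,G\,(V+\eta BG^{-\top})^\top .\tag{3}$$
For fixed $w$ and small $\eta$, this matrix is $(r,2)$-incoherent. The matrix $Z(w)$ is supported on the labeled rows and columns, where
$$Z(w)_{(u,a),(v,b)}=\bar z\,\alpha_u\beta_v\,\big(H(t,x)^{-1}f\big)_a\big(H(t,y)^{-1}f\big)_b .\tag{4}$$

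*The hidden entry.* Fix a labeled row $i=(u,a)$, a labeled column $j=(v,b)$ and an index $l\in[q]$. Add $\delta=\eta^2$ at $(i,j)$ in the slice belonging to the coordinate $z_l$. The new tensor satisfies
$$T(w)=T^0(w)+\eta^2z_l\,e_ie_j^\top .$$
By (3), it suffices to find an orthonormal basis, independent of $\eta$, each of whose vectors satisfies
$$G(w)\text{ is invertible}\qquad\text{and}\qquad Z(w)=z_l\,e_ie_j^\top .\tag{5}$$

Put $\gamma=(1,0,a,b,e_u,e_v,0)$, and let $\zeta$ be the unit vector of the coordinate $z_l$. The space $\mathbb R^{3q+4}$ is the orthogonal sum of

- $F_1=\operatorname{span}(\gamma,\zeta)$;
- $F_2=\{w:t_2=0,\ z=0,\ w\perp\gamma\}$;
- $F_3$, the span of the coordinates $t_2$ and $z_{l'}$ for $l'\ne l$.

Each subspace contains a vector with invertible $G$. We may take $\gamma$ in $F_1$, the vector $(1,0,0,0,-e_u,0,0)$ in $F_2$, and the unit vector of $t_2$ in $F_3$. Thus $\det G$ is a nonzero homogeneous polynomial on each subspace. A uniformly random orthonormal basis of each one avoids its zeros almost surely. Fix such bases.

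It remains to check the second condition in (5). On $F_1$, write $w=\pi\gamma+z_l\zeta$, where invertibility forces $\pi\ne0$. By (2) and (4),
$$Z(w)=z_l\,\pi^2\,\pi^{-2}e_ie_j^\top=z_l\,e_ie_j^\top .$$
On $F_2$ we have $\bar z=z_l=0$, so both sides vanish. On $F_3$ we have $\alpha=0$ and $z_l=0$, so both sides vanish again.

There are finitely many triples $(i,j,l)$, so one sufficiently small $\eta$ works for all of them. Their number is $p^2q^3\ge c\,r^2K^3$. ∎

### D. Proof of Lemma 6

Assume $N_1=N$, transposing if necessary. Let $U$ be an $N_1\times r$ group matrix. Choose $2rgh$ disjoint *cells* of grid columns, indexed by $(a,b,u)\in[r]\times[g]\times[2h]$, each of size
$$\ell=\Big\lfloor\frac{N_2}{2rgh}\Big\rfloor>\frac{N_2}{4rgh}.$$
For $\omega\in\mathbb R^{g\times2h}$, let $V(\omega)$ be the $N_2\times r$ matrix whose $a$th column equals $\omega_{bu}$ on cell $(a,b,u)$ and is zero elsewhere.

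Call a unit vector $\omega$ *flat* if $\|\omega\|_\infty^2\le1/h$. The column space of $V(\omega)$ then has leverage at most $1/(h\ell)<\mu r/N_2$. For $b\in[g]$ and an $h$-subset $S\subset[2h]$, the normalized indicator $\omega_{b,S}$ of $\{b\}\times S$ is flat.

The *segment* $(i,a,b)$ consists of the points of row $i$ in the cells $(a,b,\cdot)$. There are $Nrg$ disjoint segments. Suppose the budget is at most $Nrgh/2$. In any run, at least half of the segments then receive at most $h$ visits. Each of these has at least $h$ unvisited cells.

Fix the scheme's internal randomness. In each case below we give a distribution on $\mathbb T_{\rm o}(r,\mu)$ under which the scheme fails with probability greater than $\rho$.

**The case $g4^h\le K$.** For each pair $(b,S)$, use one slice
$$(U+X_{b,S})\,V(\omega_{b,S})^\top ,$$
and set the remaining slices to zero. Draw all entries of the matrices $X_{b,S}$ independently and uniformly from a sufficiently small interval around zero. The tensor belongs to the class, with the identity transform.

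The variable $X_{b,S}(i,a)$ affects only the cells $S$ of segment $(i,a,b)$. Some such variable is therefore never observed. Given the observations it is still uniform, so exact recovery has probability zero.

**The case $4^h<1/\rho$.** Identify $\mathbb R^{g\times2h}$ with the first $2gh$ coordinates of $\mathbb R^K$, and let $\omega(w)$ be the projection onto them. Define
$$T^0(w)=UV(\omega(w))^\top .$$
The discrete cosine basis of these $2gh$ coordinates is flat. Complete it with the remaining standard basis vectors.

Draw $(i,a,b,S)$ uniformly. Rotate this basis by a small fixed angle $\theta>0$ in the plane spanned by $e_K$ and $\omega_{b,S}$, taking $e_K$ to
$$\psi=\cos\theta\,e_K+\sin\theta\,\omega_{b,S}.$$
Since the leverage bounds are strict, every rotated basis vector still gives an incoherent slice of $\mathcal T^0$. Now define
$$T(w)=T^0(w)+\eta\,\langle w,\psi\rangle\,e_ie_a^\top V(\omega_{b,S})^\top .$$
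Only the transformed slice at $\psi$ changes, and it becomes
$$(\sin\theta\,U+\eta e_ie_a^\top)\,V(\omega_{b,S})^\top .$$
Thus $\mathcal T\in\mathbb T_{\rm o}(r,\mu)$ for all $\eta$ in a sufficiently small interval $(0,\eta_0)$. Draw $\eta$ uniformly from it.

The tensors $\mathcal T$ and $\mathcal T^0$ differ only in the cells $S$ of segment $(i,a,b)$. The run on $\mathcal T^0$ avoids these points with probability at least
$$\frac12\binom{2h}{h}^{-1}\ge4^{-h}>\rho .$$
In that event the run on $\mathcal T$ is identical. Its output does not depend on $\eta$ and is wrong almost surely. ∎

### E. Proof of Theorem 4

**Part (a).** Assume $N_1=N$. Take slices $(U+X_k)V^\top$, where $U,V$ are group matrices and all entries of the $X_k$ are independent, small and uniform. Each tensor entry reveals just one of these $rKN$ variables. Exact recovery therefore requires $rKN$ entries. For $K\le6$ this is enough, since $r^2K^3\le6rKN$.

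For $K\ge7$, choose the hidden entry of Lemma 5 uniformly from $\mathcal H$. Fix the scheme's randomness and run it on $\mathcal T^0$, stopping at its budget of $m$ entries. For every hidden entry outside the set read, the run and its output are unchanged. That output is correct for at most one such entry. The success probability is thus at most $(m+1)/|\mathcal H|$, so $m\ge|\mathcal H|/2-1$. Together with $m\ge1$, this gives $m\ge|\mathcal H|/4$. A visit reads $K$ entries, which gives the bound for surveys.

**Part (b).** For $K\le2$, use part (a). Otherwise set
$$g=\min\Big\{\Big\lfloor\frac\mu4\Big\rfloor,\Big\lfloor\frac{K-1}2\Big\rfloor\Big\},\qquad h_1=\Big\lceil\log_4\frac1\rho\Big\rceil-1,\qquad h_2=\Big\lfloor\log_4\frac Kg\Big\rfloor,$$
$$h=\min\Big\{\max(h_1,h_2),\Big\lfloor\frac{K-1}{2g}\Big\rfloor\Big\}.$$
Since $\rho\le1/8$, we have $h_1\ge1$, and hence $h\ge1$. Either $h\le h_1$ or $h\le h_2$, so Lemma 6 applies.

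If either minimum is attained by its second argument, then $gh\ge(K-1)/4$. Otherwise $g\ge\mu/8$ and
$$4h\ge h_1+h_2+2\ge\log_4\frac K{g\rho}\ge\log_4\frac{1+K/\mu}{\rho},$$
where we used $K/g\ge\max\{2,4K/\mu\}\ge1+K/\mu$. Both alternatives give the stated bound. ∎

### F. Proof of Corollary 1

For the upper bound, take $\rho=1/20$, $s=\lfloor M/(4N)\rfloor$ and $m=\lfloor\sqrt{M/2}\rfloor$. The assumptions imply the hypotheses of Theorem 3. They also bound each of $r/s$, $rK/n$ and $r^2K^2/m^2$ by $CrN/M$. Apply Markov's inequality at level $1/20$.

For the lower bound, assume $N_1=N$. Let $U$ be a group matrix, and let $V$ be the unnormalized indicator matrix of a nearly equal partition of the columns into $r$ groups. Use slices $(\lambda U+X_k)V^\top$, with independent $N(0,\sigma^2)$ entries in the $X_k$. For large $\lambda$, the tensor belongs to $\mathbb T_{\rm o}(r,2)$ with probability at least $0.9$.

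Let $\nu_{ia}$ count the visits to group $a$ of row $i$. Given the observations, the variables $X_k(i,a)$ are independent Gaussians with variances $\sigma^2/(1+\nu_{ia})$. At least half of the $rN$ pairs $(i,a)$ have $\nu_{ia}\le2M/(rN)$. Since $M\ge rN$, their variances are at least $\sigma^2rN/(3M)$.

Each variable occurs in more than $N_2/(2r)$ entries. Averaging an estimate within each group does not increase its error. Anderson's inequality says that shifting a centered Gaussian cannot increase the probability of a centered ball. The squared error is therefore stochastically at least
$$\frac{N_2}{2r}\cdot\frac{\sigma^2rN}{3M}\,\chi^2_{\lceil rNK/2\rceil}.$$
This exceeds $c\sigma^2N_1N_2K\cdot rN/M$ with probability at least $0.9$. Intersecting with membership in the class and averaging gives a tensor for which it does so with probability at least $0.8$. ∎
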